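# Approximate Receding Horizon Control of Markov Decision Processes: Sharp Average Reward Bounds for Deterministic and Random Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary policy that is greedy for an approximation $V$ of the optimal $n$-horizon value in a Markov Decision Process (MDP) with countably many states, $m\ge2$ actions, rewards of range $\rho$, and one-step ergodicity coefficient $\alpha<1$. If $V$ has uniform error $\epsilon$, the loss of average reward is at most $\rho\alpha^{n+1}+2\alpha\epsilon$. This improves the bound of Chang and Marcus, and it is the exact worst case whenever $2\alpha\epsilon\le\rho(1-\alpha^n)$.

We then let $V$ also contain unbounded random errors that are drawn once and kept. Put $\ell=\lceil1/(1-\alpha)\rceil$. Sub-Gaussian errors of scale $\sigma$ add $O(\sigma\sqrt{\ell\log m})$ to the expected loss, whatever their dependence. If they are independent across states, adding independent Gaussian noise of standard deviation $\sigma$ to $V$ lowers this term to $O(\sigma\sqrt{\log(m\ell)})$. Neither bound depends on the number of states. For $\alpha\ge1/2$ and small $\sigma$, both orders are optimal, the first even for independent errors.

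**Keywords:** Markov decision process, receding horizon control, average reward, ergodicity, random approximation error, rollout

## 1 Introduction

We consider the policy obtained by approximating the optimal value $V_n^*$ of an $n$-horizon problem by a function $V$ and acting greedily for $V$ at every step. For the exact value, Hernández-Lerma and Lasserre [8] proved that the loss of average reward decays geometrically under a one-step ergodicity assumption with coefficient $\alpha$. Chang and Marcus [3], extending a result of White [16], allowed a uniform error $\epsilon$ in $V$ and obtained the bound $\|R\|\alpha^n/(1-\alpha)+2\epsilon$, where $R$ is the reward function.

Recent work has mainly weakened the ergodicity assumption or changed the iteration. Lee and Ryu [11] and Zurek and Chen [17] give nonasymptotic rates for modified value iteration in multichain models. Zurek and Chen [18] obtain geometric rates from a sharpness condition, and Roger et al. [13] obtain them by regularization. The learning guarantees in the last two papers depend on the number of states involved. For the error in $V$, Singh and Yee [15] give the discounted analogue of the term $2\epsilon$. Hansson and Wahlberg [6] give occupation-weighted bounds for shortest path problems and show that their factor 2 is sharp. Munos [12] replaces the supremum norm by an $L_p$ norm at the price of a concentrability coefficient.

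We keep the policy and the ergodicity assumption of [3]. Our first result replaces their bound by $\rho\alpha^{n+1}+2\alpha\epsilon$, where $\rho$ is the range of $R$. One example attains both terms at once, provided $2\alpha\epsilon\le\rho(1-\alpha^n)$. This step is elementary. Under the stronger Doeblin condition the coefficient acts as a discount factor, as observed by Alden and Smith [1], and the two terms then have familiar discounted counterparts.

Our main contribution concerns the hypothesis of a uniform error, which fits poorly with estimating $V$ by simulation. Independent errors of size $\sigma$ can have a supremum of order $\sigma\sqrt{\log|X|}$ on a finite state space $X$, and an infinite supremum on a countable one. One cannot simply substitute the typical error for the supremum. The policy depends on the errors, and it may steer the system to a badly estimated state and hold it there.

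We determine the cost of this effect. Let $m$ be the number of actions and $\ell=\lceil1/(1-\alpha)\rceil$. Suppose that $V$ contains independent sub-Gaussian errors of scale $\sigma$, plus independent Gaussian noise of standard deviation $s\in[0,\sigma]$. The additional expected loss is then at most a constant times

$$\sigma\sqrt{\min\{\ell\log m,\ \log(m\ell\sigma^2/s^2)\}}.$$

For $\alpha\ge1/2$ and rewards in $[0,1]$, this order is attained for every $s$, as long as the displayed quantity is at most $1/3$. Adding noise to $V$ therefore helps in the worst case: passing from $s=0$ to $s=\sigma$ reduces the dependence on $\ell$ from $\sqrt\ell$ to $\sqrt{\log\ell}$. We are not aware of an earlier result of this kind for greedy control.

Several ideas come from other settings. The first entry of the minimum is obtained by counting action sequences, as in the trajectory trees of Kearns, Mansour and Ng [10]. That noise limits the bias of adaptive selection is a theme of Dwork et al. [5] and of Russo and Zou [14]. Our bound on the information gathered about a single coordinate follows the approach of Arias-Castro, Candès and Davenport [2] to adaptive sensing. One of our examples makes the greedy policy perform group testing [4].

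Section 2 sets up the model. Section 3 proves the upper bounds. Section 4 applies them to rollout and gives the matching examples, and Section 5 lists what remains open.

## 2 Markov Decision Process

The state set $X$ is countable and the action set is $A=\{1,\dots,m\}$ with $m\ge2$. The reward $R:X\times A\to\mathbb R$ is bounded, with range $\rho=\sup R-\inf R$. We call the transition laws $p(\cdot|x,a)$ *rows*. Let $\Pi$ be the set of stationary policies $\pi:X\to A$, and put

$$J^\pi_\infty(x)=\liminf_{H\to\infty}\frac1H E\Big\{\sum_{t=0}^{H-1}R(x_t,\pi(x_t))\,\Big|\,x_0=x\Big\},\qquad J^*_\infty(x)=\sup_{\pi\in\Pi}J^\pi_\infty(x).$$

Write $B(X)$ for the bounded functions on $X$, $\langle\nu,f\rangle=\sum_y\nu(y)f(y)$, and $\mathrm{sp}(f)=\sup f-\inf f$. For probability distributions, let $d(\nu,\nu')=\frac12\sum_y|\nu(y)-\nu'(y)|$, so that

$$|\langle\nu-\nu',f\rangle|\le d(\nu,\nu')\,\mathrm{sp}(f).\tag{1}$$

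The following is the ergodicity assumption of [3, 8].

**Assumption 2.1** *There is an $\alpha\in(0,1)$ such that $d(p(\cdot|x,a),p(\cdot|x',a'))\le\alpha$ for all $x,x'\in X$ and $a,a'\in A$.*

We set $\ell=\lceil1/(1-\alpha)\rceil$. Then $\ell\ge2$ and $\alpha^\ell\le e^{-1}$. Logarithms are natural. Define

$$T_\pi(W)(x)=R(x,\pi(x))+\langle p(\cdot|x,\pi(x)),W\rangle,\qquad T(W)(x)=\max_{a\in A}\{R(x,a)+\langle p(\cdot|x,a),W\rangle\},$$

and let $V_n^*=T^n(0)$ and $V_n^\pi=T_\pi^n(0)$.

**Lemma 2.1** *Under Assumption 2.1 the following hold for all $\pi,\pi'\in\Pi$ and $n\ge0$.*

*a) The chain under $\pi$ has a unique invariant distribution $\mu^\pi$, and its $t$-step law from any state is within distance $\alpha^t$ of $\mu^\pi$. The average reward does not depend on the initial state, and $J^\pi_\infty=\langle\mu^\pi,T_\pi(W)-W\rangle$ for every $W\in B(X)$.*

*b) $d(\mu^\pi,\mu^{\pi'})\le\alpha$.*

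*c) $\mathrm{sp}(V^*_{n+1}-V^*_n)\le\rho\alpha^n$ and $\mathrm{sp}(V^\pi_{n+1}-V^\pi_n)\le\rho\alpha^n$.*

**Proof:** The first sentence of a) is the standard consequence of Dobrushin's contraction inequality (see Chapter 3 of [7]). It gives $J^\pi_\infty=\sum_x\mu^\pi(x)R(x,\pi(x))$, and the terms in $W$ cancel by invariance.

Invariance also shows that $\mu^\pi$ and $\mu^{\pi'}$ are mixtures of rows. Part b) follows by convexity of $d$.

For c), each value of $T(W)-T(W')$ lies between the averages of $W-W'$ under two rows. By (1), $\mathrm{sp}(T(W)-T(W'))\le\alpha\,\mathrm{sp}(W-W')$, and the same is true of $T_\pi$. Now iterate, starting from $\mathrm{sp}(V_1^*)\le\rho$ and $\mathrm{sp}(V_1^\pi)\le\rho$. ∎

## 3 Receding Horizon Control

Let $V:X\to\mathbb R$ be absolutely summable against every row. The *approximate receding horizon policy* $\pi^V$ selects at $x$ the smallest action that maximizes $R(x,a)+\langle p(\cdot|x,a),V\rangle$. Theorem 3.1 of [3] states that, under Assumption 2.1 and for $R\ge0$ with supremum $\|R\|$,

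$$\sup_x|V(x)-V_n^*(x)|\le\epsilon\quad\Longrightarrow\quad J^*_\infty-J^{\pi^V}_\infty\le\frac{\|R\|}{1-\alpha}\,\alpha^n+2\epsilon.\tag{2}$$

We also allow $V$ to be random. It is drawn once, the resulting policy $\pi^V$ is used forever, and $E$ averages over the draw. A random variable $Z$ is *sub-Gaussian with scale $\sigma$* if

$$\Pr(|Z|>u)\le2e^{-u^2/2\sigma^2}\quad\text{for all }u\ge0.$$

If every $\eta(x)$ has this property, then $E\langle p(\cdot|x,a),|\eta|\rangle<\infty$. There are only countably many rows, so the policies below are almost surely well defined.

### 3.1 The error seen by the policy

Fix a nonrandom reference policy $\pi^\circ\in\Pi$, and define

$$g(y|x,a)=\frac{|p(y|x,a)-p(y|x,\pi^\circ(x))|}{2\alpha},\qquad \lambda^\pi(y)=\sum_x\mu^\pi(x)\,g(y|x,\pi(x)).$$

By Assumption 2.1, both $g(\cdot|x,a)$ and $\lambda^\pi$ have total mass at most one.

**Lemma 3.1** *Under Assumption 2.1, let $W\in B(X)$ and $D=T_{\pi^\circ}(W)-W$. If $\pi'\in\Pi$ satisfies $T_{\pi'}(W)\le T_{\pi^\circ}(W)$, then $\pi=\pi^V$ satisfies*

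$$J^{\pi'}_\infty-J^\pi_\infty\le\alpha\,\mathrm{sp}(D)+2\alpha\langle\lambda^\pi,|V-W|\rangle.$$

**Proof:** Substituting $V=W+(V-W)$ in $T_\pi(V)\ge T_{\pi^\circ}(V)$ gives

$$T_\pi(W)(x)-W(x)\ge D(x)-2\alpha\langle g(\cdot|x,\pi(x)),|V-W|\rangle.$$

Averaging under $\mu^\pi$ and using Lemma 2.1 a), we get

$$J^\pi_\infty\ge\langle\mu^\pi,D\rangle-2\alpha\langle\lambda^\pi,|V-W|\rangle.$$

On the other hand, $J^{\pi'}_\infty\le\langle\mu^{\pi'},D\rangle\le\langle\mu^\pi,D\rangle+\alpha\,\mathrm{sp}(D)$ by Lemma 2.1 a), b) and (1). ∎

When $V$ is random, the weights $\lambda^\pi$ depend on the errors that they average. We handle this by replacing $\lambda^\pi$ with the outcome of a short simulation.

Fix a state $x_0$. Given the realized policy $\pi$, generate $x_1,\dots,x_t$ under $\pi$, and then draw $Y_t$ from $g(\cdot|x_t,\pi(x_t))$. With the remaining probability put $Y_t=\partial$, an extra point at which all errors are defined to be zero.

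**Lemma 3.2** *Under Assumption 2.1, let $\pi$ be a random stationary policy and $\xi$ a random function on $X$, with any joint law. Suppose that $U>0$ and*

$$\Pr\big(|\xi(Y_{j\ell})|>U\sqrt j\big)\le e^{-j}\quad\text{for all integers }j\ge1.$$

*Then $E\langle\lambda^\pi,|\xi|\rangle\le\frac32U$.*

**Proof:** Let $\Psi(u)=E\,\lambda^\pi\{y:|\xi(y)|>u\}$. This function is nonincreasing and at most one. Applying Lemma 2.1 a) and (1) to each realization of $(\pi,\xi)$ gives

$$\Psi(u)\le\alpha^t+\Pr(|\xi(Y_t)|>u).$$

With $t=j\ell$ we obtain $\Psi(U\sqrt j)\le2e^{-j}$. Hence

$$E\langle\lambda^\pi,|\xi|\rangle=\int_0^\infty\Psi(u)\,du\le U+2U\sum_{j\ge1}e^{-j}\big(\sqrt{j+1}-\sqrt j\big)\le U\Big(1+\frac{2(\sqrt2-1)}{e-1}\Big)\le\frac32U.$$

∎

### 3.2 Searching for a large error

A *$q$-query search* of a function $\xi$ is a procedure with its own random input $\omega$, independent of the errors being searched. For $i=1,\dots,q$ it chooses a row $p_i$, as a function of $\omega$ and the earlier answers, and receives the answer $\langle p_i,\xi\rangle$. It then outputs a point $Y\in X\cup\{\partial\}$.

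A single answer may involve infinitely many states. The next lemma shows that, in the presence of Gaussian noise, a search nevertheless does little better than inspecting $q$ individual states.

**Lemma 3.3** *Let $\eta(x)$, $x\in X$, be independent and sub-Gaussian with scale $\sigma$. Let $\zeta(x)$, $x\in X$, be independent $N(0,s^2)$ variables, independent of $\eta$, where $0<s\le\sigma$. If $Y$ is the output of a $q$-query search of $\eta+\zeta$ with $q\ge1$, then*

$$\Pr(|\eta(Y)|>u)\le20\,q\,\frac{u^2}{s^2}\,e^{-u^2/2\sigma^2}\quad\text{for all }u\ge2\sigma.$$

**Proof:** First run the search on $\theta+\zeta$, where $\theta$ is nonrandom and absolutely summable against every row. Apply the Gram–Schmidt procedure to $p_1,\dots,p_q$ in the usual inner product. This gives $v_1,\dots,v_q$, where $v_i=0$ if $p_i$ lies in the span of its predecessors. Each $v_i$ is a finite linear combination of rows.

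Put $z_i=\langle v_i,\theta+\zeta\rangle$. Given $\omega$, the first $i$ answers and $(z_1,\dots,z_i)$ determine each other. Thus $v_i$ is a function of $(\omega,z_1,\dots,z_{i-1})$ and $Y$ is a function of $(\omega,z_1,\dots,z_q)$. These functions do not depend on $\theta$. Let $Q_\theta$ be the law of $(\omega,z_1,\dots,z_q)$, with expectation $E_\theta$.

Given $(\omega,z_1,\dots,z_{i-1})$, and provided $v_i\ne0$, the variable $z_i$ has law $N(\langle v_i,\theta\rangle,s^2)$. To see this, fix one of the countably many sequences of rows $p_1,\dots,p_i$. For that sequence, the projections of $\zeta$ on the nonzero $v_j$ are independent $N(0,s^2)$ variables. The event that the search chooses the sequence depends only on $\omega$ and the first $i-1$ projections.

Set $L_y=\sum_{i=1}^qv_i(y)^2$, so that

$$\sum_yL_y\le q.\tag{3}$$

If $\theta'$ differs from $\theta$ only at $y$, the chain rule for relative entropy gives

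$$\mathrm{KL}(Q_\theta\|Q_{\theta'})=\frac{(\theta'(y)-\theta(y))^2}{2s^2}\,E_\theta L_y.$$

For any probability measures $Q,Q'$, Jensen's inequality gives

$$h^2:=\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\le-2\log\int\sqrt{dQ\,dQ'}\le\mathrm{KL}(Q\|Q').$$

The triangle inequality in $L^2$ gives $\sqrt{Q'(B)}\le\sqrt{Q(B)}+h$ for every event $B$. Squaring, we conclude that

$$Q_{\theta'}(Y=y)\le2Q_\theta(Y=y)+\frac{(\theta'(y)-\theta(y))^2}{s^2}\,E_\theta L_y.\tag{4}$$

Now take $\theta=\eta$, and obtain $\theta'$ by replacing $\eta(y)$ with an independent copy $\eta'(y)$. Multiply (4) by the indicator of

$$\{|\eta(y)|\le2\sigma,\ |\eta'(y)|>u\}$$

and take expectations.

By independence across states, $\theta'$ has the law of $\eta$ and is independent of $\eta(y)$. The left side therefore becomes

$$\Pr(|\eta(y)|\le2\sigma)\,\Pr(Y=y,\ |\eta(y)|>u),$$

and its first factor is at least $1-2e^{-2}>2/3$.

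On the right side, $|\eta'(y)-\eta(y)|\le2|\eta'(y)|$ on the chosen event, and $\eta'(y)$ is independent of $\eta$. Integrating the tail bound and using $u\ge2\sigma$, we have

$$E\big[4\eta'(y)^2;\ |\eta'(y)|>u\big]\le4(2u^2+4\sigma^2)e^{-u^2/2\sigma^2}\le12u^2e^{-u^2/2\sigma^2}.$$

It follows that

$$\tfrac23\Pr(Y=y,\ |\eta(y)|>u)\le\Big(4\Pr(Y=y)+\frac{12u^2}{s^2}\,EL_y\Big)e^{-u^2/2\sigma^2}.$$

Summing over $y$ and using (3) yields the bound $(6+18qu^2/s^2)e^{-u^2/2\sigma^2}$. The claim follows because $qu^2/s^2\ge4$. ∎

### 3.3 Analysis of the approximate policy

For $\sigma>0$ and $0\le s\le\sigma$, define

$$\Gamma=\min\{\ell\log m,\ \log(m\ell\sigma^2/s^2)\},\tag{5}$$

where the second entry is $+\infty$ if $s=0$. Our main theorem is the following.

**Theorem 3.1** *Under Assumption 2.1, let $n\ge0$, and let $b$ be a nonrandom function with $\sup_x|b(x)|\le\epsilon$.*

*a) If $V=V_n^*+b$, then*

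$$0\le J^*_\infty-J^{\pi^V}_\infty\le\rho\alpha^{n+1}+2\alpha\epsilon.$$

*b) Let $V=V_n^*+b+\eta$, where the $\eta(x)$ are sub-Gaussian with scale $\sigma$ and have any joint law. Then*

$$E\big[J^*_\infty-J^{\pi^V}_\infty\big]\le\rho\alpha^{n+1}+2\alpha\epsilon+8\alpha\sigma\sqrt{\ell\log m}.$$

*c) Let $V=V_n^*+b+\eta+\zeta$, where the $\eta(x)$ are independent and sub-Gaussian with scale $\sigma$. Let the $\zeta(x)$ be independent $N(0,s^2)$ variables, independent of $\eta$, with $0\le s\le\sigma$. Then*

$$E\big[J^*_\infty-J^{\pi^V}_\infty\big]\le\rho\alpha^{n+1}+2\alpha\epsilon+30\,\alpha\sigma\sqrt\Gamma.$$

**Proof:** Write $\pi=\pi^V$. Take $W=V_n^*$, and let $\pi^\circ$ be greedy for $W$. Then $D=V^*_{n+1}-V^*_n$, and every $\pi'\in\Pi$ satisfies the hypothesis of Lemma 3.1. By Lemma 2.1 c),

$$J^*_\infty-J^\pi_\infty\le\rho\alpha^{n+1}+2\alpha\langle\lambda^\pi,|V-V_n^*|\rangle.\tag{6}$$

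Since $\langle\lambda^\pi,|b|\rangle\le\epsilon$, part a) follows. It remains to bound the contribution of the random terms to (6).

For part b), consider the $m^{t+1}$ fixed action sequences $(a_0,\dots,a_t)$. For each of them, form the law of $Y_t$ that results from using those actions in place of $\pi$. For every realization of $\pi$, the law of $Y_t$ is dominated by the sum of these nonrandom laws. Therefore

$$\Pr(|\eta(Y_t)|>u)\le2m^{t+1}e^{-u^2/2\sigma^2}.$$

Take $U=\sigma\sqrt{6\ell\log m}$, $t=j\ell$ and $u=U\sqrt j$. Because $m,\ell\ge2$, the right side is

$$2m^{1-2j\ell}\le m^{-j\ell}\le e^{-j}.$$

Lemma 3.2 now gives

$$E\langle\lambda^\pi,|\eta|\rangle\le4\sigma\sqrt{\ell\log m},\tag{7}$$

which proves b).

The proof of (7) places no restriction on the random policy. In part c) it therefore applies to $\eta$ and to $\zeta$ separately, and their total contribution to (6) is at most $16\alpha\sigma\sqrt{\ell\log m}$.

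For the second entry of $\Gamma$, let $s>0$ and $M=m\ell\sigma^2/s^2\ge4$. The action $\pi(x)$ is determined by the $m$ numbers $\langle p(\cdot|x,a),\eta+\zeta\rangle$, since $R$, $V_n^*$ and $b$ are nonrandom. Hence $Y_t$ is the output of a search with $q=m(t+1)$ queries, in which $\omega$ drives the simulated transitions.

Take $U=4\sigma\sqrt{\log M}$ and $t=j\ell$, so that $q\le\frac32jm\ell$. By Lemma 3.3,

$$\Pr\big(|\eta(Y_{j\ell})|>U\sqrt j\big)\le480\,j^2M^{1-8j}\log M\le M^{6-7j}\le e^{-j}.$$

Here we used $480\le M^5$, $\log M\le M$ and $j^2\le M^{j-1}$. By Lemma 3.2,

$$E\langle\lambda^\pi,|\eta|\rangle\le6\sigma\sqrt{\log M}.\tag{8}$$

To treat $\zeta$ itself, write $\zeta=\zeta_1+\zeta_2$, where the summands are independent arrays of independent $N(0,s^2/2)$ variables, independent of $\eta$. Include $\eta$ in the random input $\omega$. Then $Y_t$ is the output of a search of $\zeta_1+\zeta_2$. The argument for (8) applies to each $\zeta_i$, with the other summand as the Gaussian noise and with both scales equal to $s/\sqrt2$. It gives

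$$E\langle\lambda^\pi,|\zeta_i|\rangle\le\frac{6s}{\sqrt2}\sqrt{\log(m\ell)},\qquad i=1,2.$$

The total contribution of $\eta$ and $\zeta$ to (6) is thus at most

$$2\alpha(6+6\sqrt2)\,\sigma\sqrt{\log M}\le30\,\alpha\sigma\sqrt{\log M}.$$

∎

For $R\ge0$ we have $\rho\le\|R\|$. Part a) therefore multiplies the first term of (2) by at most $\alpha(1-\alpha)$, and the second by $\alpha$. Parts b) and c) remain informative when $\sup_x|V(x)-V_n^*(x)|$ is almost surely infinite.

The noise $\zeta$ may already be present in the estimate, or the user may add it. In particular, independent $N(0,\sigma^2)$ errors are covered by c) with $\eta=0$ and $s=\sigma$.

## 4 Examples of Approximate Receding Horizon Control

### 4.1 Rollout with simulated values

Rollout uses the value $V_n^{\pi_0}$ of a base policy $\pi_0$ in place of $V_n^*$. Theorem 4.1 of [3] shows that, with exact values, the result is at most $\|R\|\alpha^n/(1-\alpha)$ worse than $\pi_0$.

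**Corollary 4.1** *Under the hypotheses of Theorem 3.1, its three upper bounds remain valid when $V_n^*$ and $J^*_\infty$ are replaced by $V_n^{\pi_0}$ and $J^{\pi_0}_\infty$, for any $\pi_0\in\Pi$.*

**Proof:** Apply Lemma 3.1 with $W=V_n^{\pi_0}$ and $\pi^\circ=\pi'=\pi_0$. Lemma 2.1 c) gives the analogue of (6), and the rest of the proof is unchanged. ∎

For example, let $n\ge1$ and $\rho>0$. Estimate $V_n^{\pi_0}(x)$ by the mean of $N$ independent simulated returns, using separate runs for different states. By Hoeffding's inequality [9], the errors are sub-Gaussian with scale $\sigma=n\rho/(2\sqrt N)$. Add independent $N(0,\sigma^2)$ noise to each estimate and keep the result as $V$. Then

$$E\,J^{\pi^V}_\infty\ge J^{\pi_0}_\infty-\rho\alpha^{n+1}-15\,\alpha n\rho\sqrt{\frac{\log(m\ell)}N}.$$

The number of runs needed per state does not depend on the number of states.

### 4.2 Attaining the deterministic bound

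In all the remaining examples, every transition is a *reset* to a fixed root state with probability $1-\alpha$. With probability $\alpha$ it is the *move* that we specify. Assumption 2.1 therefore holds, and resets do not affect comparisons between actions.

**Theorem 4.1** *Let $\alpha\in(0,1)$, $m\ge2$, $n\ge0$ and $0\le2\alpha\epsilon\le1-\alpha^n$. There are a finite MDP with $m$ actions and $\rho=1$ that satisfies Assumption 2.1, and a function $V$ with $\sup_x|V(x)-V_n^*(x)|\le\epsilon$, such that*

$$J^*_\infty-J^{\pi^V}_\infty=\alpha^{n+1}+2\alpha\epsilon.$$

**Proof:** Let $X=\{0,\dots,n+1\}$, with root $0$. Put

$$r_i=\frac{2\alpha\epsilon}{1-\alpha^n}\quad(0\le i<n),\qquad r_n=0,\qquad r_{n+1}=1.$$

Action 1 at state $0$ earns $0$ and moves to $0$. Every other state-action pair $(i,a)$ earns $r_i$ and moves to $\min\{i+1,n+1\}$.

By induction, $V_k^*$ differs by a constant from the optimal $k$-horizon value $\tilde V_k$ of the deterministic problem with these moves and discount factor $\alpha$. Let $G_k=\sum_{i<k}\alpha^ir_i$. Then $G_n=G_{n+1}=2\alpha\epsilon/(1-\alpha)$; if $n=0$, this holds because $\epsilon=0$. Moreover,

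$$\tilde V_n(0)=\max_{0\le j\le n}\alpha^jG_{n-j}=G_n,\qquad r_0+\alpha\tilde V_n(1)=G_{n+1}.$$

Let $V=V_n^*+\epsilon$ at state $0$, and $V=V_n^*-\epsilon$ elsewhere. At state $0$, the advantage of action 1 over the other actions is

$$\alpha(G_n+\epsilon)-(G_{n+1}-\alpha\epsilon)=0.$$

So $\pi^V(0)=1$ and $J^{\pi^V}_\infty=0$.

The policy that always uses action 2 has invariant probabilities $(1-\alpha)\alpha^i$ for $i\le n$, and $\alpha^{n+1}$ at state $n+1$. It earns $(1-\alpha)G_{n+1}+\alpha^{n+1}=2\alpha\epsilon+\alpha^{n+1}$. Theorem 3.1 a) gives equality. ∎

Scaling the rewards gives the statement for any $\rho>0$. With $\|R\|=\rho=1$, the restriction on $\epsilon$ holds whenever the right side of (2) is less than one.

### 4.3 Attaining the bound for random errors

**Theorem 4.2** *There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in[1/2,1)$, $m\ge2$, $\sigma>0$ and $0\le s\le\sigma$, and suppose that $\sigma\sqrt\Gamma\le1/3$. There are a finite MDP with $m$ actions and rewards in $[0,1]$ that satisfies Assumption 2.1, and symmetric errors $\eta,\zeta$ as in Theorem 3.1 c), such that for every $n\ge0$ the function $V=V_n^*+\eta+\zeta$ satisfies*

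$$E\big[J^*_\infty-J^{\pi^V}_\infty\big]\ge c_0\,\sigma\sqrt\Gamma.$$

**Proof:** In both constructions the rewards are $1$ and $1-c$, and reward $1$ is available at every state. Hence $V_n^*\equiv n$ and $J^*_\infty=1$. The loss is $c$ times the long-run frequency of the reward $1-c$. We use the inequality $\alpha^\ell\ge\alpha\cdot\alpha^{1/(1-\alpha)}\ge1/8$, valid for $\alpha\ge1/2$.

*Case 1: $\sigma/s\ge(5\ell m^2)^2$, including $s=0$.* Let $k$ be the largest integer with $k\le\ell$ and $5\ell m^k\le\sigma/s$. Then $k\ge2$. Put $N=m^k$. We claim that

$$\Gamma/6\le\log N\le\Gamma.\tag{9}$$

The upper bound follows from the two constraints on $k$. The lower bound is clear if $k=\ell$. If $k<\ell$, then $N>\sigma/(5\ell ms)\ge\sqrt{\sigma/s}$, while $\Gamma\le3\log(\sigma/s)$.

The states are the words over $A$ of length at most $k$, and the root is the empty word. There are $N$ leaves and at most $2N$ states. Put

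$$u=\sigma\sqrt{2\log N},\qquad c=\alpha u/2.$$

By (9), $c\le1$. The actions are as follows.

- At an internal node $w$, action $a$ earns $1$. Its move goes to $wa$ with probability $1-1/\ell$. Otherwise it is a *probe*, which goes to a uniformly chosen leaf with prefix $wa$.
- At a leaf, action 1 earns $1$ and moves to the root. All other actions earn $1-c$ and stay at the leaf.

Let $\eta=0$ at the internal nodes. At the leaves, independently, let $\eta$ equal $u$ or $-u$ with probability $1/N$ each, and $0$ otherwise. These variables are sub-Gaussian with scale $\sigma$, because $2/N=2e^{-u^2/2\sigma^2}$.

Put $v=3s\sqrt{\log N}$. Consider the event that exactly one leaf $y^*$ has $\eta(y^*)\ne0$, that $\eta(y^*)=u$, and that $|\zeta|\le v$ at every state. Since $N\ge4$, its probability is at least

$$(1-2/N)^{N-1}\big(1-4N^{-7/2}\big)\ge1/32.$$

Also, $5\ell N\le\sigma/s$ implies $2v<u/(\ell N)$.

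On this event, consider an internal node above $y^*$. The action leading toward $y^*$ gains at least $\alpha u/(\ell N)$ from $\eta$, and the other actions gain nothing. The noise $\zeta$ changes any comparison by at most $2\alpha v$. The policy therefore heads toward $y^*$. At $y^*$ it stays, because $\alpha u-2\alpha v>c$.

The system is at $y^*$ whenever at least $k$ moves have occurred since the last reset and none of the first $k$ was a probe. Hence

$$\mu^{\pi^V}(y^*)\ge\alpha^k(1-1/\ell)^k\ge1/32.$$

The expected loss is at least $c/1024$. By (9), this is at least an absolute constant times $\sigma\sqrt\Gamma$.

*Case 2: $\sigma/s<(5\ell m^2)^2$.* Since $5\ell m^2\le(m\ell)^3$ and $m\ell\le m^\ell$, we have

$$\log(m\ell)\le\Gamma\le13\log(m\ell).\tag{10}$$

Let the $\eta(x)$ be independent $N(0,\sigma^2)$ variables. The values of $\xi=\eta+\zeta$ are then independent Gaussians with a common variance in $[\sigma^2,2\sigma^2]$. Define $z$ by $\Pr(\xi(x)>z)=1/(2m\ell)$, and put $c=\alpha z$. The standard Gaussian tail estimates give

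$$c_1\sigma\sqrt{\log(m\ell)}\le z\le\sigma\sqrt{6\log(m\ell)}$$

with an absolute constant $c_1>0$. In particular, $c\le1$ by (10).

The states are $w_1,\dots,w_{\ell+1}$, with root $w_1$, together with $y_{i,a}$ for $1\le i\le\ell$ and $2\le a\le m$. The actions are as follows.

- At $w_i$ with $i\le\ell$, action 1 earns $1$ and moves to $w_{i+1}$. Action $a\ge2$ earns $1-c$ and moves to $y_{i,a}$.
- At $y_{i,a}$, action 1 earns $1$ and moves to $w_{i+1}$. All other actions earn $1-c$ and stay.
- At $w_{\ell+1}$, every action earns $1$ and stays.

With probability at least $1-e^{-1/4}$, some $\xi(y_{i,a})$ exceeds $z$. Given these values, the corresponding $\xi(w_{i+1})$ is negative with probability $1/2$. Thus, with probability at least $1/10$,

$$\xi(y_{i,a})-\xi(w_{i+1})>z\quad\text{for some }i,a.$$

On this event the policy advances to the first such $i$ and enters the state $y_{i,a}$ with the largest error. The same comparison then makes it stay there. It reaches that state within $\ell$ moves of a reset, so the state has invariant probability at least $\alpha^\ell\ge1/8$. The expected loss is at least $c/80$, and (10) completes the proof. ∎

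Taking $s=0$ shows that the order in Theorem 3.1 b) is optimal even for independent symmetric errors.

The two theorems of this section also determine the order of the whole bound in Theorem 3.1 c). Add $\zeta$ to the example of Theorem 4.1 and take $\eta=0$. Action 1 is still selected whenever $\zeta(0)\ge\zeta(1)$, so at least half of the loss remains in expectation. Consequently, for $\alpha\ge1/2$, $2\alpha\epsilon\le1-\alpha^n$ and $\sigma\sqrt\Gamma\le1/3$, the worst expected loss over MDPs with rewards in $[0,1]$ is within an absolute constant factor of

$$\alpha^{n+1}+\epsilon+\sigma\sqrt\Gamma.$$

## 5 Concluding Remarks

The first construction in Theorem 4.2 explains why noise helps. A greedy policy reacts to arbitrarily small differences between row averages, so it can locate one large error among exponentially many states. Gaussian noise hides those small differences, and Lemma 3.3 shows that no other adaptive use of the row averages avoids this obstacle.

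Some questions remain. The constants 8 and 30 are not optimized, and we have not determined the exact deterministic worst case when $2\alpha\epsilon>\rho(1-\alpha^n)$. The lower bounds concern the policy $\pi^V$, not every controller with access to $V$. Finally, part c) of Theorem 3.1 requires independence across states. Estimates that share random numbers between states are covered only by part b).
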